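# A Short Proof of the Saddle-Point Theorem for MinMax Mean-Field Teams in a Leader-Follower Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the saddle-point theorem of Baharloo, Arabneydi and Aghdam for a finite-horizon linear quadratic network with one leader, $n$ followers and adversarial disturbances. The hypotheses are theirs: positive semi-definite state weights, positive definite control weights, and two Riccati solutions that stay below the squared attenuation level. Signals are taken to be square-integrable. We obtain the existence and uniqueness of the feedback saddle point, its implementation under mean-field sharing, and its value, after correcting three printed formulas. The proof adds three expansions of a square, whose cross terms cancel, and sums the result over time. It uses no dynamic programming, differentiation or matrix inversion lemma. For i.i.d. followers, the same identity bounds the loss under intermittent mean-field sharing by $C/n$, provided that the estimator receives the realized aggregate disturbance. Two examples explain the corrections and this proviso.

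## I. Introduction

Large networks of controlled agents must often work with little communication and under disturbances for which no statistical model exists. Soft-constrained MinMax control handles such disturbances by giving them to an opponent, who maximizes the cost and pays a quadratic price for the effort. With a single controller, the resulting linear quadratic game is solved by one Riccati equation [2, Theorem 3.2].

A network raises two further difficulties. The Riccati equation grows with the number of agents, and its solution appears to require every agent to know every state. Mean-field teams remove both difficulties by separating the average state from the deviations around it [3], [4]. Baharloo, Arabneydi and Aghdam [1] applied this idea to a MinMax leader-follower network of any size. Their main theorem describes the unique feedback saddle point by two Riccati equations of fixed dimension.

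Two methods are in use for results of this kind. The first is dynamic programming. In [1], the Isaacs equation is differentiated in the control, the minimizer is substituted, and the result is differentiated in the disturbance. Hessians are then inspected, and further matrix algebra gives the Riccati equations. The infinite-population counterpart in [5, Theorem 2] refers for its proof to the techniques of [2] and [6]. A recent treatment of robust linear quadratic games [7] also starts from first-order conditions, and then verifies the two saddle inequalities through separate control problems.

The second method is completion of squares, which is classical in $H_\infty$ control [8], [9] and has been applied to mean-field-type problems in [10], [11]. In discrete time, it is based on the indefinite matrix

$$\begin{bmatrix}R+B^\top MB & B^\top M\\ MB & M-\gamma^2I\end{bmatrix},$$

whose inverse gives the gains and the Riccati map; see [12, Section 2.2] for a recent account. To reach the theorem of [1] in this way, one must show that this matrix is invertible, convert the resulting formulas by the matrix inversion lemma, and prove that the Riccati solution remains positive semi-definite.

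In this paper, each of the three squares in the one-step cost is expanded separately around the candidate solution. The three cross terms contain the same vector and cancel, and the remaining terms add up to the Riccati expression in the form stated by the theorem. One further line of algebra gives the required invertibility, symmetry and positivity together. The only inverses in the proof are those in the statement. Because the outcome is an identity, it also holds on the subspace where the followers' deviations sum to zero, so this constraint needs no separate treatment.

The ingredients are known. The change of variables comes from [3], [4]. The common vector is the costate, and the formulas for the candidate solution are those of [2, Chapter 3]. The identity is algebraically equivalent to the usual completed square. What is offered here is a shorter derivation of the whole theorem, which uses none of these works as a lemma.

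Section II describes the model, and Section III states the results. Section IV contains two examples, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

We write $\mathbb N_k=\{1,\dots,k\}$ and $|z|_W^2=z^\top Wz$, and $[y;z]$ is the column obtained by stacking $y$ and $z$. The relations $W\succeq0$ and $W\succ0$ include symmetry. For follower variables $z^1,\dots,z^n$, put

$$\bar z=\frac1n\sum_{i=1}^n z^i,\qquad \breve z^i=z^i-\bar z .$$

The model is that of [1]. Agent $0$ is the leader, and agents $i\in\mathbb N_n$ are the followers. Each has a state $x^i_t\in\mathbb R^{\ell_x}$, an action $u^i_t\in\mathbb R^{\ell_u}$, a disturbance $d^i_t\in\mathbb R^{\ell_x}$ and a noise $w^i_t\in\mathbb R^{\ell_x}$. For $t\in\mathbb N_T$,

$$x^0_{t+1}=A^0_tx^0_t+B^0_tu^0_t+S^0_t\bar x_t+d^0_t+w^0_t,\tag{1}$$

$$x^i_{t+1}=A_tx^i_t+B_tu^i_t+S_t\bar x_t+E_tx^0_t+d^i_t+w^i_t.\tag{2}$$

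The initial states and noises are mutually independent with finite second moments, and the noises have mean zero.

Under *mean-field sharing* (MFS), the leader's action is a function of $(x^0_t,\bar x_t)$, and the action of follower $i$ is a function of $(x^i_t,\bar x_t,x^0_t)$. Under *intermittent mean-field sharing* (IMFS), $\bar x_t$ is revealed only on a prescribed, possibly empty, set of times.

### A. Problem statement

Given $\gamma>0$ and symmetric weight matrices, the cost is

$$\begin{aligned}J=\mathbb E\sum_{t=1}^T\Big[&\frac1n\sum_{i=1}^n\big(|x^i_t|^2_{Q_t}+|u^i_t|^2_{R_t}-\gamma^2|d^i_t|^2\big)+|x^0_t|^2_{Q^0_t}+|u^0_t|^2_{R^0_t}-\gamma^2|d^0_t|^2\\&+|\bar x_t-x^0_t|^2_{F_t}+|\bar x_t|^2_{P_t}+|\bar u_t|^2_{H_t}\Big].\end{aligned}\tag{3}$$

A strategy $g$ of the network and a strategy $h$ of the opponent choose the actions and the disturbances as Borel functions of the states up to the current time. Since (3) has terms of both signs, it needs an integrability condition, which is implicit in [1]. We let $g$ and $h$ range over any two classes that contain the linear laws based on MFS information, and in which every pair produces square-integrable signals. The laws of at most linear growth are an example. The results hold whether or not $g$ is confined to MFS.

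A pair $(g^*,h^*)$ is a *saddle point* if

$$J(g^*,h)\le J(g^*,h^*)\le J(g,h^*)\quad\text{for all }g,h.\tag{4}$$

It is a *feedback saddle point* if, in addition, its laws depend only on the current states and (4) holds for the game started at any time from any given state.

**Problem 1.** Determine a feedback saddle point whose control laws use only MFS information, and compute $J^*=\inf_g\sup_hJ(g,h)$.

**Problem 2.** Determine a strategy for IMFS whose worst-case cost differs from $J^*$ by an amount that vanishes as $n\to\infty$.

The paper makes two contributions.

1. It gives a short, self-contained proof of the main theorem of [1], which solves Problem 1 under the hypotheses of [1]. The proof also shows that the Riccati recursions are well defined.
2. It deduces a $1/n$ bound for Problem 2 from the same identity, for i.i.d. followers and an estimator that receives the realized $\bar d_t$. This rate is stated in [1], with a reference to [13] for a similar argument.

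## III. Main Results

For $t\in\mathbb N_T$, let

$$\bar A_t=\begin{bmatrix}A^0_t&S^0_t\\E_t&A_t+S_t\end{bmatrix},\qquad \bar B_t=\begin{bmatrix}B^0_t&0\\0&B_t\end{bmatrix},$$

$$\bar Q_t=\begin{bmatrix}Q^0_t+F_t&-F_t\\-F_t&Q_t+P_t+F_t\end{bmatrix},\qquad \bar R_t=\begin{bmatrix}R^0_t&0\\0&R_t+H_t\end{bmatrix}.$$

**Assumption 1.** For every $t\in\mathbb N_T$, $Q_t\succeq0$, $\bar Q_t\succeq0$, $R_t\succ0$ and $\bar R_t\succ0$.

Starting from $\breve M_{T+1}=0$, define backward in time

$$\begin{aligned}\breve\Delta_t&=I+B_tR_t^{-1}B_t^\top\breve M_{t+1}-\gamma^{-2}\breve M_{t+1},&\qquad \breve M_t&=Q_t+A_t^\top\breve M_{t+1}\breve\Delta_t^{-1}A_t,\\ \breve L_t&=-R_t^{-1}B_t^\top\breve M_{t+1}\breve\Delta_t^{-1}A_t,&\qquad \breve K_t&=\gamma^{-2}\breve M_{t+1}\breve\Delta_t^{-1}A_t.\end{aligned}\tag{5}$$

Define $\bar\Delta_t,\bar M_t,\bar L_t,\bar K_t$ by the same formulas from $\bar A_t,\bar B_t,\bar Q_t,\bar R_t$ and $\bar M_{T+1}=0$. The four blocks of $\bar L_t$ are denoted by $\bar L^{j,k}_t$, and those of $\bar K_t$ by $\bar K_t^{j,k}$. Finally, put

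$$\breve c^i_1=\sum_{t=1}^T\operatorname{Tr}\big(\breve M_{t+1}\operatorname{Cov}(\breve w^i_t)\big),\qquad \bar c_1=\sum_{t=1}^T\operatorname{Tr}\big(\bar M_{t+1}\operatorname{Cov}([w^0_t;\bar w_t])\big).$$

**Theorem 1.** *Let Assumption 1 hold, and suppose that*

$$\gamma^2I-\breve M_{t+1}\succ0\quad\text{and}\quad\gamma^2I-\bar M_{t+1}\succ0,\qquad t\in\mathbb N_{T-1}.\tag{6}$$

*These conditions are checked backward in time: they make $\breve\Delta_t$ and $\bar\Delta_t$ invertible, so that the next step of (5) is defined. Then:*

1. *There is a unique feedback saddle point $(g^*,h^*)$.*

2. *The strategy $g^*$ uses only MFS information and is given by*

$$\begin{aligned}u^0_t&=\bar L^{1,1}_tx^0_t+\bar L^{1,2}_t\bar x_t,\\ u^i_t&=\breve L_tx^i_t+\bar L^{2,1}_tx^0_t+(\bar L^{2,2}_t-\breve L_t)\bar x_t,\qquad i\in\mathbb N_n.\end{aligned}\tag{7}$$

   *The strategy $h^*$ is given by (7) with $d$ and $K$ in place of $u$ and $L$.*

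3. *The value is*

$$J^*=\frac1n\sum_{i=1}^n\Big[\operatorname{Tr}\big(\breve M_1\operatorname{Cov}(\breve x^i_1)\big)+\breve c^i_1\Big]+\operatorname{Tr}\big(\bar M_1\operatorname{Cov}([x^0_1;\bar x_1])\big)+\bar c_1+\mu,\tag{8}$$

   *where $\mu=\frac1n\sum_{i=1}^n|\mathbb E\breve x^i_1|^2_{\breve M_1}+\big|\mathbb E[x^0_1;\bar x_1]\big|^2_{\bar M_1}$.*

*Proof.* See Appendix I. ∎

**Remark 1.** This is [1, Theorem 1] with three corrections. In the arXiv version of [1], the recursion has $AM\Delta^{-1}A^\top$ in place of $A^\top M\Delta^{-1}A$. The control gains have $B$ in place of $R^{-1}B^\top$. The value omits $\mu$, which is zero for centered initial states. Example 1 shows that all three corrections are necessary. The corrected recursion and gains agree with the first-order conditions in the appendix of [1].

Problem 2 requires two more assumptions, also taken from [1].

**Assumption 2.** The followers' initial states are identically distributed, and so are their noises at each time.

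**Assumption 3.** The matrices in (1)–(3) and the covariance matrices of the initial states and noises do not depend on $n$.

The estimator of [1] starts at $\hat m_1=\mathbb Ex^1_1$. It sets $\hat m_{t+1}=\bar x_{t+1}$ when this quantity is revealed, and otherwise

$$\hat m_{t+1}=(A_t+S_t+B_t\bar L^{2,2}_t)\hat m_t+(B_t\bar L^{2,1}_t+E_t)x^0_t+\bar d_t.\tag{9}$$

Let $\hat g$ be the strategy (7) with $\hat m_t$ in place of $\bar x_t$. If $\bar d_t$ in (9) is the realized aggregate disturbance, then the opponent cannot influence the estimation error, and the following bound holds.

**Theorem 2.** *Let Assumptions 1–3 and condition (6) hold, and let (9) use the realized $\bar d_t$. Then there is a constant $C$, independent of $n$, such that*

$$0\le\sup_dJ(\hat g,d)-J^*\le C/n .$$

*The supremum is over all square-integrable disturbances for which $d_t$ is determined by the initial states and the noises before time $t$.*

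*Proof.* See Appendix II. ∎

## IV. Numerical Examples

Both examples have deterministic initial states, no noise, and $S^0_t=E_t=Q_t=F_t=H_t=0$ and $R_t=I$.

**Example 1.** Let $T=2$, $\gamma^2=2$ and $P_t=0$, so that the followers play no role. For the leader, take $B^0_1=I$, $R^0_t=2I$, $Q^0_1=0$ and $Q^0_2=I$, and suppose that $\xi=A^0_1x^0_1\neq0$. The game reduces to the cost

$$2|u|^2-2|d|^2+|\xi+u+d|^2 .$$

Here $\bar\Delta_1=I$, and Theorem 1 gives $u=-\xi/2$, $d=\xi/2$ and $J^*=|\xi|^2$. Indeed, the cost equals $|\xi|^2-|d-\xi/2|^2$ for this $u$, and $|\xi|^2+3|u+\xi/2|^2$ for this $d$.

The gain printed in [1] gives $u=-\xi$, whose worst-case cost is $2|\xi|^2$. The printed recursion gives $A^0_1(A^0_1)^\top$, whereas the value is the quadratic form of $(A^0_1)^\top A^0_1$. The printed value is zero.

**Example 2.** A footnote in [1] points to the worst-case value of $\bar d_t$ in connection with (9). Theorem 2 fails if that value, computed from $(x^0_t,\hat m_t)$, replaces the realized one.

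Take scalar agents with zero initial states, and let the mean-field never be revealed. Let $T=3$, $\gamma^2=3/2$, $A_t=B_t=R^0_t=1$, $A^0_t=B^0_t=Q^0_t=0$, $P_1=P_2=0$ and $P_3=1$. Then

$$\breve M_t=0,\qquad\bar M_3=\operatorname{diag}(0,1),\qquad\bar M_2=\operatorname{diag}(0,3/4).$$

Thus (6) holds and $J^*=0$. Apply $d^i_1=d^i_2=\delta$ to every follower, and no other disturbance. The modified estimate and all actions remain zero. Hence $\bar x_3=2\delta$ and $J=4\delta^2-3\delta^2=\delta^2$, so the worst-case cost is infinite for every $n$.

## V. Conclusions

The saddle-point theorem of [1], with its formulas corrected, follows from one identity for the cost. Under Assumption 1 and condition (6), the signs of the remainder in this identity give existence and uniqueness, and its constant term gives the value. For i.i.d. followers, the identity also gives a $1/n$ bound under intermittent sharing when the aggregate disturbance is available to the estimator.

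## Appendix I. Proof of Theorem 1

**Lemma 1.** *Let $R\succ0$, $0\preceq M\prec\gamma^2I$ and $\Delta=I+BR^{-1}B^\top M-\gamma^{-2}M$.*

*(a) The matrix $\Delta$ is invertible, and $M\Delta^{-1}\succeq0$.*

*(b) For any $\xi,u,d$, put $p=M\Delta^{-1}\xi$, $a=u+R^{-1}B^\top p$ and $b=d-\gamma^{-2}p$. Then*

$$|u|_R^2-\gamma^2|d|^2+|\xi+Bu+d|_M^2=\xi^\top M\Delta^{-1}\xi+\Phi(a,b),$$

*where $\Phi(a,b)=|a|_R^2-\gamma^2|b|^2+|Ba+b|_M^2$.*

*Proof.* (a) We have

$$M\Delta=(M-\gamma^{-2}M^2)+MBR^{-1}B^\top M .$$

Both summands are positive semi-definite, and the first has the same kernel as $M$. So $\Delta y=0$ implies $My=0$, and then $y=\Delta y=0$. Moreover, $M\Delta^{-1}=(\Delta^{-1})^\top(M\Delta)^\top\Delta^{-1}\succeq0$.

(b) Let $y=\Delta^{-1}\xi$. Then $p=My$ and $\xi=BR^{-1}B^\top p-\gamma^{-2}p+y$, so that $\xi+Bu+d=y+Ba+b$. Expanding the three squares gives

$$\begin{array}{rclll}|u|_R^2&=&|a|_R^2&-\,2p^\top Ba&+\,p^\top BR^{-1}B^\top p,\\[2pt] -\gamma^2|d|^2&=&-\gamma^2|b|^2&-\,2p^\top b&-\,\gamma^{-2}p^\top p,\\[2pt] |\xi+Bu+d|_M^2&=&|Ba+b|_M^2&+\,2p^\top(Ba+b)&+\,p^\top y.\end{array}$$

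The three columns on the right add up to $\Phi(a,b)$, $0$ and $p^\top\xi=\xi^\top M\Delta^{-1}\xi$. ∎

**Change of variables.** A family $z^0,\dots,z^n$ is determined by the vector

$$\mathbf z=[z^0;\bar z;\breve z^1/\sqrt n;\dots;\breve z^n/\sqrt n].$$

Let $\mathbf A_t=\operatorname{diag}(\bar A_t,A_t,\dots,A_t)$, and define $\mathbf B_t,\mathbf Q_t,\mathbf R_t$ likewise. Let $\mathbf M_t=\operatorname{diag}(\bar M_t,\breve M_t,\dots,\breve M_t)$, and define $\boldsymbol\Delta_t,\mathbf L_t,\mathbf K_t$ likewise. The bold matrices satisfy (5), block by block.

Average (2) over $i$ and subtract this average from (2). In (3), use $\frac1n\sum_i|z^i|_W^2=|\bar z|_W^2+\frac1n\sum_i|\breve z^i|_W^2$. The model becomes

$$\mathbf x_{t+1}=\mathbf A_t\mathbf x_t+\mathbf B_t\mathbf u_t+\mathbf d_t+\mathbf w_t,\qquad J=\mathbb E\sum_{t=1}^T\big(|\mathbf x_t|^2_{\mathbf Q_t}+|\mathbf u_t|^2_{\mathbf R_t}-\gamma^2|\mathbf d_t|^2\big).$$

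The same averaging in (7) shows that $g^*$ and $h^*$ are the laws $\mathbf u_t=\mathbf L_t\mathbf x_t$ and $\mathbf d_t=\mathbf K_t\mathbf x_t$.

**The identity.** By (6), Lemma 1(a) and backward induction from $\mathbf M_{T+1}=0$, the recursion is well defined and $0\preceq\mathbf M_{t+1}\prec\gamma^2I$ for all $t\in\mathbb N_T$. Let $\Phi_t$ be the function $\Phi$ for $\mathbf B_t,\mathbf R_t,\mathbf M_{t+1}$. Then

$$\Phi_t(0,b)<0<\Phi_t(a,0)\qquad\text{for }a\ne0,\ b\ne0.\tag{10}$$

Take any square-integrable $\mathbf u_t,\mathbf d_t$ that are determined by the initial states and the noises before time $t$. Put $\mathbf a_t=\mathbf u_t-\mathbf L_t\mathbf x_t$ and $\mathbf b_t=\mathbf d_t-\mathbf K_t\mathbf x_t$. The noise $\mathbf w_t$ is centered and independent of $(\mathbf x_t,\mathbf u_t,\mathbf d_t)$. Hence Lemma 1(b) with $\xi=\mathbf A_t\mathbf x_t$, together with (5), gives

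$$\mathbb E\big[|\mathbf x_t|^2_{\mathbf Q_t}+|\mathbf u_t|^2_{\mathbf R_t}-\gamma^2|\mathbf d_t|^2+|\mathbf x_{t+1}|^2_{\mathbf M_{t+1}}\big]=\mathbb E\big[|\mathbf x_t|^2_{\mathbf M_t}+|\mathbf w_t|^2_{\mathbf M_{t+1}}+\Phi_t(\mathbf a_t,\mathbf b_t)\big].$$

Summing over $t$ yields

$$J=V+\sum_{t=1}^T\mathbb E\,\Phi_t(\mathbf a_t,\mathbf b_t),\qquad V=\mathbb E|\mathbf x_1|^2_{\mathbf M_1}+\sum_{t=1}^T\mathbb E|\mathbf w_t|^2_{\mathbf M_{t+1}}.\tag{11}$$

The same identity holds for the game started at any time $s$, with $s$ in place of the initial time $1$.

**Existence and value.** Under $g^*$, every $\mathbf a_t$ vanishes, whatever the opponent does. Under $h^*$, every $\mathbf b_t$ vanishes, whatever the network does. By (10) and (11),

$$J(g^*,h)\le V=J(g^*,h^*)\le J(g,h^*)$$

from every starting time and state. Thus $(g^*,h^*)$ is a feedback saddle point and $J^*=V$. Formula (8) is $V$ written out by blocks, using $\mathbb E|z|_W^2=\operatorname{Tr}(W\operatorname{Cov}(z))+|\mathbb Ez|_W^2$.

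**Uniqueness.** Suppose that $(g,h)$ is a different feedback saddle point, and let $s$ be the last time at which its laws differ from those of $(g^*,h^*)$. Start the game at time $s$ from a state where they differ, and let $(a,b)\ne(0,0)$ be the resulting value of $(\mathbf a_s,\mathbf b_s)$. The saddle property of $(g,h)$ gives

$$J(g,h^*)\le J(g,h)\le J(g^*,h).$$

All terms $\Phi_t$ with $t>s$ vanish in (11), so $\Phi_s(a,0)\le\Phi_s(0,b)$. This contradicts (10). ∎

The last argument changes decisions at one time only. It therefore also proves uniqueness when feedback saddle points are defined stage by stage through the Isaacs equation.

## Appendix II. Proof of Theorem 2

Let $e_t=\bar x_t-\hat m_t$. Under $\hat g$,

$$\bar u_t=\breve L_te_t+\bar L^{2,1}_tx^0_t+\bar L^{2,2}_t\hat m_t .$$

If the mean-field is revealed at time $t+1$, then $e_{t+1}=0$. Otherwise, subtracting (9) from the average of (2) gives

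$$e_{t+1}=(A_t+S_t+B_t\breve L_t)e_t+\bar w_t .$$

So $e_t$ is a linear combination of $\bar x_1-\mathbb E\bar x_1$ and $\bar w_1,\dots,\bar w_{t-1}$, with coefficients that depend neither on $n$ nor on the disturbance. Each of these vectors is an average of $n$ centered i.i.d. vectors. Hence $\mathbb E|e_t|^2\le C_1/n$.

Comparing $\hat g$ with (7) gives

$$\mathbf a_t=[-\bar L^{1,2}_te_t;\ (\breve L_t-\bar L^{2,2}_t)e_t;\ 0;\dots;0].$$

Let $\mathbf N_t=\gamma^2I-\mathbf M_{t+1}\succ0$. For every $b$,

$$\Phi_t(a,b)=\Phi_t(a,0)+2b^\top\mathbf M_{t+1}\mathbf B_ta-|b|^2_{\mathbf N_t}\le\Phi_t(a,0)+|\mathbf M_{t+1}\mathbf B_ta|^2_{\mathbf N_t^{-1}} .$$

For $a=\mathbf a_t$, the right side involves only the first diagonal blocks, which do not depend on $n$. It is therefore at most $C_2|e_t|^2$, with $C_1$ and $C_2$ independent of $n$ and $t$. By (11), $J(\hat g,d)\le J^*+TC_1C_2/n$ for every $d$. Finally, the disturbance generated by $h^*$ gives $J\ge J^*$, by (10) and (11). ∎
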